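# Nonconvergence of Derivative-Free Descent for Penalized NCP-Functions and of the Brown–von Neumann Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow, Yamashita and Fukushima gave a derivative-free descent method for strictly feasible monotone complementarity problems whose iterates are bounded and accumulate only at solutions. We show that the iterates need not converge, and that no choice of stepsizes in $(0,1]$ repairs this. For every NCP-function in a class containing their differentiable examples and the squared penalized Fischer–Burmeister function, we construct a smooth, strictly feasible, monotone nonlinear problem in five variables on which the method never converges to a solution from an open set of starting points. We also answer the corresponding question left open by Brown and von Neumann in 1950 for their differential equation for symmetric matrix games. There is a $6\times6$ game with a nonconvergent trajectory. However, if a game has a completely mixed optimal strategy, then almost every trajectory converges.

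**Key words:** Nonlinear complementarity problem, NCP-function, derivative-free descent method, convergence of iterates, Brown–von Neumann dynamics.

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0 .$$
It is monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$, and strictly feasible if $F(\hat x)>0$ for some $\hat x>0$. An NCP-function is a function $\phi(a,b)$ that vanishes exactly when $a,b\ge0$ and $ab=0$. A nonnegative differentiable NCP-function yields a merit function $g(x)=\sum_i\phi(x_i,F_i(x))$ and an iteration that uses no derivatives of $F$:
$$x_i^{k+1}=x_i^k-t_k\,\frac{\partial\phi}{\partial b}\big(x_i^k,F_i(x^k)\big),\qquad t_k\in(0,1]. \tag{1}$$

Methods of this form were studied by Geiger and Kanzow [1] and Jiang [2]. Building on Luo and Tseng [3], Kanzow, Yamashita and Fukushima [4] added a penalty on the product $ab$, which makes the level sets of $g$ bounded for every strictly feasible monotone problem. The same device appears in the penalized Fischer–Burmeister function of Chen, Chen and Kanzow [5]. With $\phi_{FB}(a,b)=\sqrt{a^2+b^2}-a-b$, the main examples are as follows.

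**Example 1.1** Let $p>1$ and $0<\lambda<1$.

**(i)** $\phi^p_{FB}(a,b)=[ab]_+^p+[\phi_{FB}(a,b)]_+^p$.

**(ii)** $\phi^p_{II}(a,b)=[ab]_+^p+([-a]_+^2+[-b]_+^2)^{p/2}$.

**(iii)** $\phi_\lambda(a,b)=\big((1-\lambda)[a]_+[b]_+-\lambda\phi_{FB}(a,b)\big)^2$.

Theorem 6.1 of [4] applies to (i), with an Armijo-type stepsize and a continuously differentiable, strictly feasible, monotone problem. It states that the iterates have accumulation points and that each of them is a solution. Whether the iterates converge when the solution is not unique is not settled there.

The same question arose much earlier. Brown and von Neumann [6] proposed to solve the game with a skew-symmetric matrix $A$ by following
$$\dot x=[Ax]_+-\langle e,[Ax]_+\rangle\,x \tag{2}$$
on the unit simplex. They proved that every accumulation point is an optimal strategy, and left open whether $x(t)$ has a limit. The solutions of (2) are the normalizations $x=y/\langle e,y\rangle$ of the solutions of
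$$\dot y=[Ay]_+ . \tag{3}$$
Equation (3) is the continuous-time derivative-free method for $F(y)=-Ay$ and the merit function $\frac12([\langle y,F\rangle]_+^2+\|[-y]_+\|^2+\|[-F]_+\|^2)$, which belongs to the class of [3]. Later convergence theorems for (2) and its relatives [7, 8] again concern the distance to the solution set.

We answer both questions in the negative. This contrasts with the extragradient method [9], whose iterates converge on every solvable Lipschitz monotone problem. The closest negative results known to us are the counterexamples of Bolte and Pauwels [10] and of Bolte, Combettes and Pauwels [11] for methods of convex minimization. Our construction for (1) shares with them the idea of alternating between two behaviors on ever smaller scales. Its mechanism is that of a ratchet. The direction in (1) responds unequally to positive and negative values of $F_i$, and this turns a small oscillation around the solution set into a displacement along it. For (2) we use a Hamiltonian formulation and a topological horseshoe [12] for a map of Lozi type [13]. Chaotic Hamiltonian flows arising from the best-response dynamics of zero-sum games were studied by van Strien [14].

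Section 2 states the result on (1). Section 3 analyzes one oscillation, and Section 4 assembles infinitely many of them into a monotone function. Section 5 treats (2) and is independent of Sections 2–4. Section 6 contains final remarks.

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $e_i$ for the unit vectors, and $[\cdot]_+$ for the componentwise positive part.

## 2. Nonconvergence of the descent method

Let $\phi$ be continuously differentiable and put $h=\partial\phi/\partial b$. Only the behavior of $h$ near a piece of the positive $a$-axis will matter.

**Assumption 2.1** *There are $p>1$, an open interval $I\subset(0,\infty)$ and positive $C^1$ functions $c_+,c_-$ on $I$ such that*

**(A.1)** *$h(a,b)/|b|^{p-1}\to\pm c_\pm(a)$ as $b\to0^\pm$, uniformly for $a\in I$;*

**(A.2)** *$c_+'\ge0\ge c_-'$ on $I$, and $c_+/c_-$ is not constant.*

The inequalities in (A.2) are the leading-order form of the condition $(\partial\phi/\partial a)(\partial\phi/\partial b)\ge0$ on which the descent property in [4] rests. All functions in Example 1.1 satisfy the assumption with $I=(1,2)$. For (i) and (ii) we have $c_+=pa^p$ and $c_-=p$. For (iii) we have $p=2$, $c_+=2(\lambda+(1-\lambda)a)^2$ and $c_-=2\lambda^2$.

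**Theorem 2.1** *Let Assumption 2.1 hold. There are a monotone, Lipschitz continuous $C^\infty$ function $F:\mathbb R^5\to\mathbb R^5$ and a nonempty open set $U\subset\mathbb R^5$ with the following properties. The NCP is strictly feasible, and its solution set is a compact segment. For every $x^0\in U$ and all stepsizes $t_k\in(0,1]$, the sequence (1) is bounded, and*

**(a)** *if $\sum_kt_k=\infty$, its accumulation points form a segment of solutions of positive length;*

**(b)** *if $\sum_kt_k<\infty$, it converges to a point that is not a solution.*

The proof occupies Sections 3 and 4.

**Corollary 2.1** *For each $p>1$ there is a strictly feasible monotone $C^\infty$ problem in $\mathbb R^5$ on which Algorithm 6.1 of [4], with $\phi^p_{FB}$ and tolerance zero, generates a nonconvergent sequence from every point of a nonempty open set. The same problem serves for all admissible line search parameters.*

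**Proof.** The algorithm has the form (1). By Theorem 2.1(a), no iterate is a solution, since the sequence would be constant from there on. Hence the algorithm does not stop. Case (b) is excluded by [4, Theorem 6.1]. □

## 3. Drift along a line of solutions

Put $q=p-1$ and $\gamma_\pm=c_\pm^{-1/q}$, and define
$$h_0(a,b)=\pm c_\pm(a)|b|^q\qquad(\pm b\ge0).$$
By (A.2) we can fix $\bar a\in I$ with $(c_+/c_-)'(\bar a)>0$ and $c_+(\bar a)\ne c_-(\bar a)$. For a small $\eta\in(0,1)$ to be chosen, let $v=(1,-1,\eta,0)$ and $Z=v^\perp\subset\mathbb R^4$. We write points of $\mathbb R^4$ as
$$y=\bar ae+sv+z,\qquad s\in\mathbb R,\quad z\in Z .$$
Let
$$m_0=e_1+e_2,\qquad m_1=e_3-\eta e_1,\qquad m_2=e_3+\eta e_2 .$$
For each *mode* $\nu\in\{1,2\}$, the vectors $m_0,m_\nu,e_4$ form a basis of $Z$. In mode $\nu$, a strong restoring force will keep $\langle m_\nu,y\rangle$ almost constant.

We first compute the velocities when this quantity is exactly constant. Given $b\in\mathbb R$, there is a unique $\mu^*$ for which
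$$u_i=-h_0\big(y_i,(bm_0+\mu^*m_\nu)_i\big),\qquad i=1,2,3,$$
satisfy $\sum_{i\le3}(m_\nu)_iu_i=0$. Indeed, this sum decreases strictly from $+\infty$ to $-\infty$ as a function of $\mu^*$. Substitution gives
$$u_i=\mp\big(|b|/\Gamma_i^\pm\big)^q\qquad(\pm b\ge0,\quad i=1,2),$$
where
$$\begin{array}{lll}
\Gamma_1^\pm=\gamma_\pm(y_1)+\eta^{p/q}\gamma_\pm(y_3),&\Gamma_2^\pm=\gamma_\pm(y_2)&\text{if }\nu=1,\\[2pt]
\Gamma_1^\pm=\gamma_\pm(y_1),&\Gamma_2^\pm=\gamma_\pm(y_2)+\eta^{p/q}\gamma_\mp(y_3)&\text{if }\nu=2.
\end{array}$$
Set $u=u_1+u_2$, $\Lambda_\pm=(\Gamma_1^\pm)^{-q}+(\Gamma_2^\pm)^{-q}$ and $\alpha_\pm=(\Gamma_1^\pm)^{-q}/\Lambda_\pm$. Then
$$u=\mp\Lambda_\pm|b|^q,\qquad u_1=\alpha u+V|u|, \tag{4}$$
where $\alpha=(\alpha_-+\alpha_+)/2$ and $V=(\alpha_--\alpha_+)/2$. These coefficients are $C^1$ functions of $(y_1,y_2,y_3)$. The term $V|u|$ does not cancel over an oscillation, and it is the source of the drift. Let $V_\nu(s)$ be the value of $V$ at $\bar ae+sv$ in mode $\nu$.

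**Lemma 3.1** *We can choose $s_0>0$ with $[\bar a-3s_0,\bar a+3s_0]\subset I$, a number $\eta\in(0,1)$ and distinct $s_1,s_2\in(-s_0,s_0)$ such that $V_\nu(s)$ has the sign of $s_\nu-s$ for $|s|\le2s_0$ and $\nu=1,2$.*

**Proof.** The sign of $V_\nu$ is that of
$$D_\nu=\log\frac{\Gamma_1^+\Gamma_2^-}{\Gamma_1^-\Gamma_2^+}.$$
As $\eta\to0$, both functions $D_\nu$ converge in $C^1$ to
$$D_0(s)=\log\frac{\gamma_+}{\gamma_-}(\bar a+s)-\log\frac{\gamma_+}{\gamma_-}(\bar a-s).$$
We have $D_0(0)=0$, and $D_0'<0$ on $[-2s_0,2s_0]$ if $s_0$ is small. Thus, for small $\eta>0$, each $D_\nu$ is strictly decreasing on this interval and has a zero $s_\nu\in(-s_0,s_0)$.

Clearly $D_1(0)=0$, so $s_1=0$. In mode 2 at $s=0$,
$$\Gamma_1^+\Gamma_2^--\Gamma_1^-\Gamma_2^+=\eta^{p/q}\big(\gamma_+(\bar a)^2-\gamma_-(\bar a)^2\big)\ne0 .$$
Hence $s_2\neq0$. □

Fix these data, and fix $\Delta>0$ with $3\Delta\le|s_2|$ and $|s_2|+\Delta\le s_0$. For $0<\delta<1$, define a linear map $M:Z\to Z$ by
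$$Mz=\big(z_4+\delta\langle m_0,z\rangle\big)m_0+\big(\delta z_4-\langle m_0,z\rangle\big)e_4+\delta^{-3}\langle m_\nu,z\rangle m_\nu .$$
It is positive definite, because
$$\langle Mz,z\rangle=\delta\langle m_0,z\rangle^2+\delta z_4^2+\delta^{-3}\langle m_\nu,z\rangle^2. \tag{5}$$
For a center $\bar z\in Z$, consider the model equation
$$\dot y_i=-h_0\big(y_i,[M(z-\bar z)]_i\big),\qquad i=1,\dots,4. \tag{6}$$
We do not assume that its solutions are unique. The next lemma shows that an oscillation of arbitrarily small amplitude $r$ can carry $s$ close to $s_\nu$.

**Lemma 3.2** *There are $r_0,\vartheta\in(0,1)$ and $C_0\ge1$, with $(C_0+2)r_0\le s_0$, that have the following property. For $\nu\in\{1,2\}$, $0<r\le r_0$ and $\|\bar z\|\le r_0$, there are $\delta\in(0,1)$ and $K>0$ such that every maximal solution of (6) with*
$$|s(0)|\le s_0,\qquad\|z(0)-\bar z-re_4\|\le\vartheta r$$
*exists for all $t\ge0$ and satisfies*
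$$|s(t)|\le\tfrac32s_0,\qquad\|z(t)-\bar z\|\le C_0r, \tag{7}$$
$$|s(t)-s_\nu|\le\tfrac12\Delta+Kt^{-1/q},\qquad\|z(t)-\bar z\|\le Kt^{-1/q}\qquad(t>0). \tag{8}$$

**Proof.** We work on the maximal time interval on which $|s|\le\frac74s_0$ and $\|z\|\le s_0$. Step 3 will show that this interval is $[0,\infty)$. The constants $C$, and those implied by $O(\cdot)$ and by the two-sided comparison $\asymp$, are independent of $r$, $r_0$, $\vartheta$, $\delta$, $\bar z$ and the solution. Put
$$\zeta=\langle m_0,z-\bar z\rangle,\qquad\xi=z_4-\bar z_4,\qquad\omega=\langle m_\nu,z-\bar z\rangle,$$
$$b=\xi+\delta\zeta,\qquad f=\delta\xi-\zeta,\qquad\mu=\delta^{-3}\omega .$$
Then $\Phi:=M(z-\bar z)=bm_0+fe_4+\mu m_\nu$, and $\|z-\bar z\|\le C\|\Phi\|$.

*Step 1: dissipation.* Let
$$H=\sum_i\Phi_ih_0(y_i,\Phi_i)=-\langle\Phi,\dot z\rangle .$$
We have $H\asymp\|\Phi\|^p$ and $\|\dot y\|\asymp\|\Phi\|^q$, and therefore $\|\dot z\|\asymp\|\dot y\|$. In the derivative of $H=\sum_ic_\pm(y_i)|\Phi_i|^p$, the terms containing $c_\pm'$ are nonpositive by (A.2). Hence, by (5),
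$$\dot H\le-p\langle M\dot z,\dot z\rangle\le-C^{-1}\big(\delta\|\dot y\|^2+\delta^{-3}\dot\omega^2\big).$$
If $H$ reaches zero, the solution is constant from then on. Before that time, divide by $H^{q/p}\asymp\|\dot y\|$ and use the arithmetic–geometric mean inequality. This gives
$$\delta\|\dot y\|+\delta^{-1}|\dot\omega|\le-C\frac{d}{dt}H^{1/p}. \tag{9}$$

*Step 2: the initial layer.* We have $-\mu\dot\omega=H+b\dot\zeta+f\dot\xi$ and $H\asymp\|\Phi\|\|\dot y\|$. So there is a constant $C_1$ such that
$$\frac d{dt}|\omega|\le-C^{-1}\|\dot y\|\qquad\text{whenever }|\mu|>C_1\|(b,f)\| .$$
Let $t_1\ge0$ be the first time at which $|\mu|\le C_1\|(b,f)\|$. The path up to $t_1$ has length at most $C|\omega(0)|\le C\vartheta r$. Fix $\vartheta$ so small that $r/2\le\|(b,f)\|\le2r$ on this path. The speed is then bounded below, so $t_1<\infty$, and $H(t_1)^{1/p}\le Cr$. Now (9) yields
$$\|\Phi(t)\|\le Cr\quad(t\ge t_1),\qquad\int_{t_1}\|\dot y\|\,dt\le\frac{Cr}\delta,\qquad\int_{t_1}|\dot\omega|\,dt\le Cr\delta . \tag{10}$$
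This proves the second bound in (7).

*Step 3: drift.* We compare $\dot y_i$ with $u_i$, computed from the current $y$ and $b$. They differ only through the replacement of $\mu^*$ by $\mu$. Since $h_0(a,\cdot)$ is increasing, the two possibly nonzero terms of
$$\dot\omega=\sum_{i\le3}(m_\nu)_i(\dot y_i-u_i)$$
have the same sign. For the remaining index we have $\dot y_i=u_i$. Consequently
$$\dot y_i=u_i+O(|\dot\omega|)\quad(i\le3),\qquad\dot\zeta=u+O(|\dot\omega|). \tag{11}$$
Also $|u_i|\le|u|$ for $i\le3$. From (4), (11) and $|\zeta|\le Cr$ we obtain
$$\frac d{dt}\big(y_1-\bar a-\alpha(y)\zeta\big)=V(y)|u|+O(r|u|)+O(|\dot\omega|).$$
Subtract the integral of the last term, starting at $t_1$, and call the resulting function $S(t)$. Since $y_1-\bar a=s+z_1$, we obtain from (10) that
$$|S-s|\le Cr_0,\qquad\dot S=\big(V_\nu(S)+O(r_0)\big)|u| .$$
By Lemma 3.1 there is $\beta>0$ such that, for small $r_0$,
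$$\frac d{dt}|S-s_\nu|\le-\beta|u|\qquad\text{whenever }|S-s_\nu|\ge\Delta/4 . \tag{12}$$
Thus $|s|\le s_0+Cr_0$. Fix $r_0$ small enough that this is at most $\frac32s_0$, that $|S-s|\le\Delta/4$, and that $(C_0+2)r_0\le s_0$. Then the solution is global and (7) holds.

The whole path has length at most $Cr/\delta$. As $H$ is nonincreasing, this gives $tH(t)^{q/p}\le Cr/\delta$. By (9), $y(t)$ has a limit $y(\infty)$ with $z(\infty)=\bar z$, and
$$\|y(t)-y(\infty)\|\le Kt^{-1/q},$$
where $K$ depends on $r$ and $\delta$ but not on the solution. In view of (12), it remains to show that $\int_{t_1}^\infty|u|\,dt\ge3s_0/\beta$ when $\delta$ is small.

*Step 4: the oscillation lasts long enough.* Let
$$N=\big(\Lambda_\pm(y)|b|^p+c_\pm(y_4)|f|^p\big)^{1/p}\asymp\|(b,f)\|,$$
where the two signs are those of $b$ and $f$, respectively. Since $\dot b=\dot\xi+\delta\dot\zeta$ and $\dot f=\delta\dot\xi-\dot\zeta$,
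$$\frac1p\frac d{dt}N^p=\dot\xi(\dot\zeta-u)-\delta(u\dot\zeta+\dot\xi^2)+O(N^p\|\dot y\|).$$
Here $|u|,|\dot\xi|\le CN^q$. Hence, almost everywhere,
$$|\dot N|\le C(N+\delta)\|\dot y\|+C|\dot\omega| .$$
Let $L=\int_{t_1}^\infty\|\dot y\|\,dt$. We have $N(t_1)\ge r/C$ and $N(\infty)=0$. Gronwall's inequality for $N+\delta$, together with (10), gives
$$r\le C\delta\exp(CL).$$
Thus $L\to\infty$ as $\delta\to0$, uniformly over the solutions considered.

To compare $L$ with $\int|u|$, use the Lipschitz function $\Psi=bf/\|(b,f)\|$, extended by zero at the origin. As $\dot\xi$ and $f$ have opposite signs,
$$\dot\Psi=-\frac{|f|^3}{\|(b,f)\|^3}|\dot\xi|+O\big(|u|+|\dot\omega|+\delta\|\dot y\|\big).$$
If $|f|\ge|b|$, the fraction exceeds $1/3$. Otherwise $|\dot\xi|\le C|u|$. Together with (11), this shows that almost everywhere
$$\|\dot y\|\le-3\dot\Psi+C\big(|u|+|\dot\omega|+\delta\|\dot y\|\big).$$
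For small $\delta$, integration gives $L\le C\big(r+\int_{t_1}^\infty|u|\,dt\big)$. This completes the proof. □

## 4. Construction of the problem

We shall alternate between the two modes. Each oscillation must be switched off near its center without destroying monotonicity, so that the next one can take place there. The following lemma makes this possible.

**Lemma 4.1** *Let $M:Z\to Z$ be linear, with $\langle Mz,z\rangle\ge\lambda\|z\|^2$ for some $\lambda>0$. There are $R>1$ and a monotone $C^\infty$ map $B:Z\to Z$ such that $B(z)=0$ for $\|z\|\le1$ and $B(z)=Mz$ for $\|z\|\ge R$.*

**Proof.** Take
$$B(z)=\chi(\|z\|)Mz+\psi(\|z\|)\frac z{\|z\|}.$$
Here $\chi$ is smooth, takes values in $[0,1]$, vanishes on $[0,2]$ and equals $1$ on $[3,\infty)$. The smooth function $\psi\ge0$ vanishes on $[0,1]$, is nondecreasing on $[0,3]$, and satisfies
$$\min\{\psi',\psi/3\}\ge3\|M\|\max|\chi'|\qquad\text{on }[2,3].$$
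On $[3,\infty)$ it satisfies $\psi'\ge-\lambda$ and eventually vanishes. The Jacobian of the second term of $B$ is symmetric, with eigenvalues $\psi'$ and $\psi/\|z\|$. Hence the Jacobian of $B$ is positive semidefinite everywhere. □

**Proof of Theorem 2.1.** Write $x=(y,w)\in\mathbb R^4\times\mathbb R$. The coordinate $w$ will decrease to $\bar a$ and operate the switches. For $j\ge0$ put
$$l_j=2^{-j}s_0/8,\qquad w_j=\bar a+8l_j .$$

*Step 1: the function.* Start with $\bar z_0=0$ and $\rho_0=r_0$. For $j\ge1$ put
$$r_j=\frac{\rho_{j-1}}{C_0+2},\qquad\bar z_j=\bar z_{j-1}-r_je_4 .$$
Let $\nu_j=1$ for odd $j$ and $\nu_j=2$ for even $j$. Lemma 3.2, applied to $(\nu_j,r_j,\bar z_j)$, provides $M_j$ and $K_j$. Lemma 4.1 then provides $B_j$ and $R_j$. The number $\rho_j\in(0,r_j/R_j]$ will be chosen in Step 2. In any case, the closed balls in $Z$ satisfy
$$\mathbb B(\bar z_j,\rho_j)\subset\mathbb B\big(\bar z_j,(C_0+1)r_j\big)\subset\mathbb B(\bar z_{j-1},\rho_{j-1}). \tag{13}$$
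In particular $\|\bar z_j\|\le r_0$, as Lemma 3.2 requires. The balls shrink to a point $\bar z_\infty$.

Let $\chi_j:\mathbb R\to[0,1]$ be the square of a smooth function, equal to $0$ for $w\le w_j-2l_j$ and to $1$ for $w\ge w_j-l_j$. Let $\theta_j:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $w\le w_{j+1}$ and to $1$ for $w\ge w_j$, with $\theta_j'>0$ in between. Define $G_j:\mathbb R^5\to Z\times\mathbb R$ by
$$G_j(x)=\Big(\chi_j(w)M_j(z-\bar z_j)+(1-\chi_j(w))\,\rho_jB_j\Big(\frac{z-\bar z_j}{\rho_j}\Big),\ \ d_j\rho_j^2\,\theta_j(w)\Big).$$
The quadratic form of its Jacobian, in a direction with components $(\hat s,\hat z,\hat w)$, is at least
$$\lambda_j\chi_j\|\hat z\|^2-C_j\rho_j|\chi_j'|\,\|\hat z\|\,|\hat w|+d_j\rho_j^2\theta_j'\hat w^2,$$
where $\lambda_j>0$ and $C_j=\sup_z\|M_jz-B_j(z)\|$. Now $(\chi_j')^2$ is bounded by a constant multiple of $\chi_j\theta_j'$. We can therefore fix $d_j>0$, independently of $\rho_j$, so that $G_j$ is monotone.

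Let $\Theta$ be a convex $C^\infty$ function on $\mathbb R$ with bounded second derivative, which is zero on $(-\infty,0]$ and positive elsewhere. Set
$$F=\nabla\big[\Theta(s-2s_0)+\Theta(-s-2s_0)+\Theta(\bar a-w)\big]+\sum_{j\ge1}\kappa_jG_j . \tag{14}$$
The numbers $1=\kappa_0>\kappa_1>\dots>0$ are chosen successively, each $\kappa_j$ after $\rho_j$. We take them so small that the following conditions hold.

- The derivatives of $\kappa_jG_j$ of orders $1,\dots,j$ are bounded by $2^{-j}$ on $\mathbb R^5$.
- We have $\|\kappa_jG_j(x)\|\le2^{-j}\kappa_{j-1}^2$ whenever $\|z\|\le r_0$.
- For $j\ge0$ and $\bar a\le w\le w_j$, and with a fixed constant $C$,
$$C^{-1}F_5(x)^q\le h(w,F_5(x))\le CF_5(x)^q\le l_j/4 . \tag{15}$$

The last condition can be met by (A.1), because $0\le F_5(x)\le\sum_{i\ge\max\{j,1\}}\kappa_id_i\rho_i^2$ in that range. The function $F$ is monotone, Lipschitz continuous and $C^\infty$.

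*Step 2: one stage of the iteration.* Let
$$E_j=\{x:\ |s|\le s_0,\ \ \|z-\bar z_{j-1}\|\le\vartheta r_j,\ \ w_j\le w\le w_j+4l_j\}.$$
Consider any sequence (1) that starts in $E_j$ and has $\sum t_k=\infty$. We say that stage $j$ ends at the first iterate with $w\le w_j-2l_j$. We claim that $\rho_j$, and then $\kappa_j$, can be chosen so that the following holds, whatever the later choices are. The stage ends, all its iterates satisfy
$$|s|\le2s_0,\qquad\|z-\bar z_j\|\le(C_0+1)r_j, \tag{16}$$
and its last iterate lies in $E_{j+1}$ and has $|s-s_{\nu_j}|\le\Delta$.

Write $\kappa=\kappa_j$, and assign the duration $\kappa^qt_k$ to the $k$th step. By (15), $w$ decreases, and some iterate has $w\in[w_j-l_j/2,w_j]$. From that iterate on we have $F_5\le\kappa d_j\rho_j^2+\kappa^2$. For small $\kappa$, the speed of $w$ is therefore at most $C(2d_j\rho_j^2)^q$. It follows that $\chi_j=1$ at all iterates before the time
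$$T_j=\frac{l_j}{2C(2d_j\rho_j^2)^q}.$$
On the other hand, $F_5\ge\kappa d_j\rho_j^2\theta_j(w_j-2l_j)$ until the stage ends. Hence it ends within a time bounded independently of $\kappa$. By (15), its last iterate satisfies $w_{j+1}\le w\le w_{j+1}+4l_{j+1}$.

The quantity $K_jT_j^{-1/q}$ is a constant multiple of $\rho_j^2$. Fix $\rho_j$ so small that
$$K_jT_j^{-1/q}\le\min\Big\{\frac\Delta4,\ \frac{\vartheta\rho_j}{2(C_0+2)}\Big\}. \tag{17}$$
The second entry equals $\vartheta r_{j+1}/2$ and is smaller than $\rho_j$.

While (16) holds, the gradient term in (14) vanishes. The $y$-components of $G_i$ for $i<j$ also vanish, because $\chi_i(w)=0$ and (13) holds. Thus the $y$-component of $F/\kappa$ differs from that of $G_j$ by at most $\kappa$. By (A.1), $\kappa^{-q}h(a,\kappa b)\to h_0(a,b)$ uniformly for $a\in I$ and bounded $b$.

Suppose that the claim fails for a sequence $\kappa\to0$, with some starting points, stepsizes and later terms of (14). Stop each iteration at the end of the stage or at the first violation of (16). Interpolate $y$ linearly and $w$ by step functions. The curves $y$ are uniformly Lipschitz, the functions $w$ are monotone, and the mesh is at most $\kappa^q$. By the theorems of Arzelà–Ascoli and Helly, a subsequence converges, together with its stopping times. The limit satisfies
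$$\dot y_i=-h_0\big(y_i,[G_j(y,w)]_i\big),\qquad i\le4,$$
almost everywhere.

Before time $T_j$ this is equation (6), with initial data as in Lemma 3.2. If the limit is defined up to $T_j$, then $\|z(T_j)-\bar z_j\|<\rho_j$ by (8) and (17). Inside that ball, the right-hand side is the right-hand side of (6) multiplied by $\chi_j(w)^q$. The limit therefore continues as a reparametrized solution of (6), and by (8) it stays in the ball.

By (7), the limit satisfies (16) strictly. Hence, far along the subsequence, the iterations are stopped by the end of the stage, at a time not smaller than $T_j$. By (8) and (17), the endpoint of the limit satisfies
$$|s-s_{\nu_j}|\le3\Delta/4,\qquad\|z-\bar z_j\|\le\vartheta r_{j+1}/2 .$$
So the claim holds far along the subsequence. This contradiction proves it for all small $\kappa_j$.

*Step 3: the solution set.* Every term of (14) vanishes on the segment
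$$\Sigma=\{x:\ |s|\le2s_0,\ z=\bar z_\infty,\ w=\bar a\},$$
which lies in the open positive orthant. Let $x^*$ be its midpoint. By monotonicity, every term contributes a nonnegative amount to $\langle F(x),x-x^*\rangle$. For $x\notin\Sigma$, some contribution is positive:

- If $|s|>2s_0$ or $w<\bar a$, the gradient term contributes a positive amount.
- If $z\ne\bar z_\infty$, then $\|z-\bar z_j\|>R_j\rho_j$ for large $j$. The nondecreasing function $t\mapsto\langle G_j(x^*+t(x-x^*)),x-x^*\rangle$ then vanishes at $0$ and has a positive derivative at $1$.
- If $z=\bar z_\infty$ and $w>\bar a$, then $\theta_j(w)>0$ for large $j$.

Any solution of the NCP satisfies $\langle F(x),x-x^*\rangle\le0$. Hence the solution set is $\Sigma$.

Take a compact convex neighborhood $\Omega$ of $\Sigma$ in the open orthant. For small $\varepsilon>0$ we have $\langle F(x)-\varepsilon e,x-x^*\rangle>0$ on $\partial\Omega$. The variational inequality for $F-\varepsilon e$ on $\Omega$ has a solution $\hat x$, which must therefore be interior.Ous $F(\hat x)=\varepsilon e$, and the NCP is strictly feasible.

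*Step 4: conclusion.* Let $U$ be the interior of $E_1$. If $\sum t_k=\infty$, Step 2 applies to all stages in turn. The iterates are bounded and approach $\Sigma$, and $\|x^{k+1}-x^k\|\to0$. Their accumulation set is thus a closed connected subset of $\Sigma$. It contains points with $|s-s_1|\le\Delta$ and with $|s-s_2|\le\Delta$, so it has positive length. This proves (a).

Now let $\sum t_k<\infty$. Each initial part of the sequence is also an initial part of a sequence as in (a). The iterates therefore stay in a fixed compact set, and they converge. If the limit had $w=\bar a$, all stages would be completed and $s$ would not converge. Hence the limit is not in $\Sigma$, which proves (b). □

## 5. The Brown–von Neumann method

Let $A$ be skew-symmetric. A point $x$ of the unit simplex is an optimal strategy if $Ax\le0$, and it is completely mixed if $x>0$. Along (3), the norm $\|[Ay]_+\|$ is constant, because $\langle[Ay]_+,A[Ay]_+\rangle=0$. Unless $y$ is constant, $\langle e,y(t)\rangle$ therefore grows linearly and $\|[Ax(t)]_+\|=O(1/t)$. This recovers the result of [6]. It also shows that the convergence of $x(t)$ is a question about time averages of $[Ay]_+$.

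**Theorem 5.1** *If $A$ has a completely mixed optimal strategy, then the solution of (2) converges for Lebesgue-almost every starting point in the simplex.*

**Proof.** We may assume $A\ne0$. Let $x^*>0$ be optimal. Since $\langle x^*,Ax^*\rangle=0$, we have $Ax^*=0$. The vector $w=Ay$ follows the Lipschitz field
$$\dot w=A[w]_+$$
on the range of $A$. Almost everywhere, the divergence of this field is $\operatorname{tr}(AD)=0$, with $D$ diagonal. The flow thus preserves Lebesgue measure on the range. It also preserves the sets $\{\|[w]_+\|\le c\}$, which are compact because $\langle x^*,w\rangle=0$.

Birkhoff's ergodic theorem states that the time averages of an integrable function converge almost everywhere under a flow preserving a finite measure. Hence, for almost every $w(0)\neq0$,
$$\frac{y(t)}t=\frac{y(0)}t+\frac1t\int_0^t[w(t')]_+\,dt'$$
converges. The sum of the components of the limit is at least $\|[w(0)]_+\|>0$, so $x(t)$ converges as well. The exceptional vectors $w(0)$ form a null cone. Its preimage under $A$ is a null cone in $\mathbb R^n$, which meets the simplex in a null set. □

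The word "almost" cannot be removed.

**Theorem 5.2** *There are a skew-symmetric $6\times6$ matrix $A$ with a completely mixed optimal strategy, and a completely mixed starting point, for which the solution of (2) does not converge.*

We use a standard crossing argument, cf. [12].

**Lemma 5.1** *Let $W=[-1,3]^2$. Suppose that $T:W\to\mathbb R^2$ is continuous and differs by at most $1/4$ in each component from*
$$T_0(u,v)=(14|u-1|-14-v,\ u).$$
*For every sequence $\sigma_0,\sigma_1,\ldots\in\{0,2\}$, there is a forward orbit $(u_j,v_j)$ of $T$ in $W$ with $|u_j-\sigma_j|\le1/2$ for all $j$.*

**Proof.** Call a path in $W$ *crossing* if it joins the sides $u=-1$ and $u=3$. For $\sigma\in\{0,2\}$, a crossing path has a subpath that lies in the strip $|u-\sigma|\le1/2$ and joins its two sides. At the ends of this subpath, $14|u-1|-14$ takes the values $7$ and $-7$. Its image under $T$ therefore joins $\{u>3\}$ to $\{u<-1\}$, while the second coordinate stays in $[-1,3]$. Thus the image contains another crossing path.

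Repeating this step gives nested compact intervals in the parameter domain of the first path. Any point of their intersection yields the required orbit. □

**Proof of Theorem 5.2.** The notation in this proof is independent of Sections 3 and 4.

*Step 1: the game.* Let $\tau,\varepsilon>0$ be small, and put $\gamma=\sqrt{2\tau/\pi}$. Define a $6\times4$ matrix $V$ by its action on $z=(Q,P,X,Y)$:
$$(Vz)_{1,2}=\frac{-P\pm\gamma Y}{\sqrt2},\qquad(Vz)_{3,4}=\frac{-Q\pm\gamma(4X-Y)}{\sqrt2},$$
$$(Vz)_5=\tau(Q+P),\qquad(Vz)_6=\sqrt{14}\,\tau\big(X-\varepsilon\tau(Q+P)\big).$$
Let $J$ be block diagonal with two blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and set $A=VJV^T$. If $y$ solves (3), then $z=JV^Ty$ satisfies $Ay=Vz$ and
$$\dot z=J\nabla H(z),\qquad H(z)=\tfrac12\|[Vz]_+\|^2 . \tag{18}$$

The inequality $Vz\le0$ gives $P\ge\gamma|Y|$, $Q\ge\gamma|4X-Y|$ and $Q+P\le0$, so it forces $z=0$. The rows of $V$ therefore generate $\mathbb R^4$ as a convex cone. In particular, $V^Tx^*=0$ for some completely mixed $x^*$, and this $x^*$ is optimal. Moreover, every $z\in\mathbb R^4$ equals $JV^Ty$ for some $y>0$. We may thus choose the initial value in (18) freely.

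*Step 2: the limit $\varepsilon\to0$.* Put $\xi=(X,Y)/\varepsilon$. The last two equations of (18) are
$$\begin{aligned}
\dot\xi_1&=m_1\gamma^2\xi_2-m_2\gamma^2(4\xi_1-\xi_2),\\
\dot\xi_2&=-4m_2\gamma^2(4\xi_1-\xi_2)-14\tau^2[\xi_1-\tau(Q+P)]_+ ,
\end{aligned} \tag{19}$$
with coefficients $m_1,m_2\in[0,1]$. We have $m_1=1$ if $P<-\gamma|Y|$, and $m_1=0$ if $P>\gamma|Y|$. The same holds for $m_2$, with $Q$ and $4X-Y$ in place of $P$ and $Y$.

Fix $\tau$, and let the initial values of $(Q,P,\xi)$ be bounded. By (19), $\xi$ is bounded on bounded time intervals, uniformly in $\varepsilon$. Consequently $(Q,P)$ satisfies, up to an error $O(\varepsilon)$, the Hamiltonian equations of
$$H_0(Q,P)=\tfrac12\big([-Q]_+^2+[-P]_+^2+\tau^2[Q+P]_+^2\big).$$

The curve $H_0=1/2$ is a periodic orbit of $H_0$. On it $P\dot Q-Q\dot P=2H_0=1$. It is therefore traversed clockwise, it crosses the axes transversally, and the time spent in a quadrant is twice the enclosed area in that quadrant. Starting from $(0,1/\tau)$, the successive times are as follows.

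| Quadrant | Time |
|---|---|
| $Q>0,\ P>0$ | $\tau^{-2}$ |
| $Q>0,\ P<0$ | $\pi/(2\tau)+1$ |
| $Q<0,\ P<0$ | $\pi/2$ |
| $Q<0,\ P>0$ | $\pi/(2\tau)+1$ |

Consider the section $\{Q=0,\ P>0,\ H=1/2\}$. For $\xi$ in a fixed compact set and small $\varepsilon$, the equation $H=1/2$ determines $P>0$ uniquely and continuously, and $P\to1/\tau$. Indeed, $H<1/2$ for $0<P\le1$, and $\partial H/\partial P>0$ for $P\ge1$. We use $\xi$ as the coordinate on the section.

By transversality, the first return map is continuous for small $\varepsilon$. The return time tends to the period of the orbit of $H_0$. The coefficients $m_1,m_2$ tend in $L^1$ to the indicator functions of $\{P<0\}$ and $\{Q<0\}$ along that orbit. By Gronwall's inequality, the solutions of (19) converge to those of the resulting limit equation. All these limits are uniform for $\xi(0)$ in compact sets.

*Step 3: the limit $\tau\to0$.* In the first quadrant, $m_1=m_2=0$ and $\tau(Q+P)=1$. So $\xi_1$ is constant there, and the limit equation produces exactly the map
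$$(\xi_1,\xi_2)\mapsto(\xi_1,\ \xi_2-14[\xi_1-1]_+).$$
The rest of the period has length $O(1/\tau)$, and the last term of (19) contributes $O(\tau)$ during it. Since $\gamma^2\pi/(2\tau)=1$, the other three quadrants produce, up to errors $O(\tau)$, the maps
$$\xi\mapsto(\xi_1+\xi_2,\ \xi_2),\qquad\xi\mapsto\xi,\qquad\xi\mapsto\xi-(4\xi_1-\xi_2)(1,4).$$
The composition of these three maps has the matrix
$$\begin{pmatrix}-3&-2\\-16&-11\end{pmatrix}.$$
In the coordinates $u=\xi_1$, $v=2\xi_2-11\xi_1$, the composition of all four maps is precisely $T_0$.

Let $I_5$ and $I_6$ be the increments of $y_5$ and $y_6$ during one return. These are the integrals of $[(Vz)_5]_+$ and $[(Vz)_6]_+$. After passing to the limit $\varepsilon\to0$, the first quadrant gives the leading contribution to both:
$$\tau^2I_5=1+O(\tau),\qquad\frac{\tau I_6}{\sqrt{14}\,\varepsilon}=[u-1]_++O(\tau).$$
Choose first $\tau$ and then $\varepsilon$ sufficiently small. The return map then satisfies the hypothesis of Lemma 5.1, and for all $(u,v)\in W$,
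$$|\tau^2I_5-1|\le\frac1{10},\qquad\Big|\frac{\tau I_6}{\sqrt{14}\,\varepsilon}-[u-1]_+\Big|\le\frac1{10}. \tag{20}$$

*Step 4: the trajectory.* Let $(\sigma_j)$ consist of alternating blocks of zeros and twos, such that the ratio of the length of a block to the total length of its predecessors tends to infinity. Take the orbit given by Lemma 5.1, and choose $y(0)>0$ corresponding to its initial point.

We have $[u_j-1]_+=0$ when $\sigma_j=0$, and $[u_j-1]_+\ge1/2$ when $\sigma_j=2$. Summing (20) up to the ends of the blocks gives
$$\liminf_{t\to\infty}\frac{y_6(t)}{y_5(t)}\le\frac19\sqrt{14}\,\varepsilon\tau<\frac4{11}\sqrt{14}\,\varepsilon\tau\le\limsup_{t\to\infty}\frac{y_6(t)}{y_5(t)}.$$
The return times are bounded, so $y_5$ grows at least linearly. The sum $\langle e,y\rangle$ grows at most linearly. Hence $x_5$ is bounded away from zero, while $x_6/x_5$ has no limit. Thus $x(t)$ does not converge. □

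Six is the smallest possible size among symmetric games with a completely mixed optimal strategy. If $\operatorname{rank}A\le2$, then $Ay(t)$ is periodic or constant, and its time averages exist. If $\operatorname{rank}A=4$ and $n\le5$, the optimal strategy is unique, because all optimal strategies lie in $\ker A$.

## 6. Final remarks

The conclusions of [4, Theorem 6.1] and of [6] about accumulation points cannot be strengthened to convergence under the hypotheses of those papers. For the functions of Example 1.1, the cause is the product penalty. It supplies the bounded level sets, but it also makes $c_+/c_-$ nonconstant, which produces the drift in Section 3.

Three questions remain open. First, the function $F$ in Theorem 2.1 is nonlinear, and we do not know whether the algorithm of [4] can fail to converge on a strictly feasible monotone linear complementarity problem. Second, the squared Fischer–Burmeister function without a penalty has $c_+=c_-$ and is not covered. Third, we do not know whether Theorem 5.1 holds without a completely mixed optimal strategy.
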